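# A One-Step Proof of the Online Learning Guarantee for Markov Decision Processes with Observed Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—El Chamie, Açıkmeşe, and Mesbahi proposed a projected gradient algorithm for an agent that watches the state distribution of another agent in a finite Markov Decision Process (MDP). Their main theorem states that, once a penalty weight reaches an explicit threshold, the average cost of the learner is at most that of the observed agent. This paper proves the guarantee by summing a single one-step inequality, with no auxiliary lemma and no external regret theorem. One constant has to be corrected: the printed threshold $C_{\max}/(1-\tau_2)$ is insufficient in general. For nonnegative costs and $n$ states, we show that the best possible threshold is the printed one multiplied by $\sqrt{\lfloor n^2/4\rfloor/n}$. For such costs, the printed statement is therefore true for $n\le4$ and false for every $n\ge5$.**

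## I. INTRODUCTION

Online gradient descent makes a sequence of decisions whose total convex loss over $N$ epochs exceeds that of any fixed decision by at most $O(\sqrt N)$ [1]. In an MDP [2], a decision also changes the future state distribution, so this guarantee does not apply directly. A common remedy is to assume that every policy contracts the space of distributions [3]. Under such an assumption, one can also optimize the average cost by subgradient descent on a linear cost plus a penalty for violating the flow equations [4].

El Chamie, Açıkmeşe, and Mesbahi [5] use a penalized loss to learn from another agent whose state distribution is visible and whose policy is hidden. Their Theorem 1 says that the learner does no worse than that agent. Its proof, the only one known to us, consists of three lemmas and a proposition. It expands the distance between the two distributions as a convolution of past residuals, rearranges the resulting double sum, and applies the regret theorem of [1] to the best decision in hindsight.

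In contrast, the proof given here looks at one epoch only. We compare the learner with the observed agent *delayed by one epoch*. The error is then driven by exactly the residual that the algorithm penalizes, and one potential function accounts for both the state and the policy. The contraction estimate, and the observation that the hidden policy has zero residual, come from [5]. The policy part of the potential is the standard one for gradient descent [1], [6]. The state part is a storage function in the sense of [7], used to bound an average cost as in [8].

The theorem cannot be proved exactly as printed. The Cauchy–Schwarz step in [5, Lemma 1] bounds the Euclidean norm of a cost vector by the largest cost $C_{\max}$, and we show that the conclusion can fail as a result. We prove the theorem for every constant that makes this step valid, including $C_{\max}$ whenever it does. The algorithm, the ergodicity assumption, the conclusion, and the $O(\sqrt N)$ rate are those of [5].

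Section II sets up the model and Section III states the results. Section IV contains the entire proof of the guarantee. Section V, which that proof does not use, shows that the corrected threshold is sharp. Section VI concludes.

## II. PROBLEM FORMULATION

### A. MDP with Average Expected Cost

We use the model of [5]. Vectors carry the Euclidean norm, matrices carry the Frobenius norm and inner product, and $\mathbf 1$ is the all-ones vector.

- There are $n$ states and $p$ actions. Action $k$ moves state $j$ to state $i$ with probability $G_k(i,j)$ and costs $C(j,k)$. The extreme entries of $C$ are $C_{\min}$ and $C_{\max}$.
- A decision matrix is a matrix $Q\in\mathbb R^{n\times p}$ with $Q\ge0$ and $Q\mathbf 1=\mathbf 1$. Its column stochastic transition matrix and its cost vector are linear in $Q$:
$$M(Q)(i,j)=\sum_k G_k(i,j)Q(j,k),\qquad c(Q)(j)=\sum_k C(j,k)Q(j,k).$$
- Under a policy $\pi=(Q_1,Q_2,\dots)$, the state probability distribution (pd) evolves by $x_{t+1}=M(Q_t)x_t$, and the average cost is
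$$v^\pi=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N x_t^Tc(Q_t).$$
- Feasible policies take their decision matrices from a nonempty closed convex set $\mathcal Q$. Their optimal average cost is $v^*$.

**Assumption 1.** There is $\tau_2\in(0,1)$ such that every deterministic decision matrix $Q$ satisfies
$$\|M(Q)d\|\le\tau_2\|d\|\qquad\text{whenever }\mathbf 1^Td=0. \tag{1}$$

Every decision matrix is a convex combination of deterministic ones, so (1) holds for all decision matrices.

We let $L\ge0$ be any constant such that
$$d^Tc(Q)\le L\|d\|\qquad\text{whenever }\mathbf 1^Td=0\text{ and }Q\in\mathcal Q. \tag{2}$$
For example, $L=\max_{Q\in\mathcal Q}\|c(Q)\|$ is valid. The argument in [5] uses (2) with $L=C_{\max}$.

### B. The Observed Agent

The observed agent follows a stationary policy $\tilde\pi=(\tilde Q,\tilde Q,\dots)$ with $\tilde Q\in\mathcal Q$, so its pd satisfies $\tilde x_{t+1}=M(\tilde Q)\tilde x_t$. The learner knows $C$ and the $G_k$ and sees $\tilde x_t$ at time $t$, but it does not know $\tilde Q$.

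## III. MAIN RESULTS

For a weight $\alpha\ge0$, the losses of [5] are $w^1(Q)=\tilde x_1^Tc(Q)$ and
$$w^t(Q)=\tilde x_t^Tc(Q)+\alpha\|M(Q)\tilde x_{t-1}-\tilde x_t\|,\qquad t\ge2.$$
Write $z_t=M(Q_t)\tilde x_{t-1}-\tilde x_t$ for the residual of the current decision. Put $y_t=z_t/\|z_t\|$, with $y_t=0$ if $z_t=0$. The algorithm uses
$$g_t=\operatorname{diag}(\tilde x_t)\,C+\alpha\operatorname{diag}(\tilde x_{t-1})\,[\,G_1^Ty_t\ \cdots\ G_p^Ty_t\,], \tag{3}$$
where the second term is omitted at $t=1$. This is the gradient of the affine function obtained by replacing $\|\cdot\|$ with $y_t^T(\cdot)$ in $w^t$. That function lies below $w^t$ and agrees with it at $Q_t$, so $g_t$ is a subgradient of $w^t$ at $Q_t$. Since $\|y_t\|\le1$, the sequence $g_t$ is bounded.

> **Algorithm 1** (from [5]). The learned policy $\hat\pi=(Q_1,Q_2,\dots)$.
>
> 1. Start from an arbitrary $Q_1\in\mathcal Q$.
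> 2. At each time $t$, read $\tilde x_t$, act with $Q_t$, and set
> $$Q_{t+1}=\operatorname{Proj}_{\mathcal Q}\big[Q_t-g_t/\sqrt t\,\big].$$

The following is [5, Theorem 1] with $L$ in place of $C_{\max}$. The initial pds need not coincide.

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha\ge L/(1-\tau_2)$. Then Algorithm 1 satisfies*
$$\sum_{t=1}^N x_t^Tc(Q_t)\le\sum_{t=1}^N\tilde x_t^Tc(\tilde Q)+O(\sqrt N). \tag{4}$$
*Hence $v^{\hat\pi}\le v^{\tilde\pi}$. In particular, $v^{\hat\pi}=v^*$ if $v^{\tilde\pi}=v^*$.*

Before proving the theorem, we express its threshold through the entries of $C$. Let
$$\kappa_n=\sqrt{\lfloor n^2/4\rfloor/n},$$
and note that $\kappa_n\le1$ exactly when $n\le4$.

**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 1 hold whenever*
$$\alpha\ge\frac{\kappa_n\,(C_{\max}-C_{\min})}{1-\tau_2}. \tag{5}$$
*In particular, $\alpha\ge C_{\max}/(1-\tau_2)$ suffices if $C\ge0$ and $n\le4$.*

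**Proof.** The vector $c(Q)$ lies in the cube $[C_{\min},C_{\max}]^n$. The distance to the line $\mathbb R\mathbf 1$ is convex, so its maximum over the cube is attained at a vertex. At a vertex with $m$ entries $C_{\max}$ and $n-m$ entries $C_{\min}$, this distance is $(C_{\max}-C_{\min})\sqrt{m(n-m)/n}$. Since $d\perp\mathbf 1$ in (2), the Cauchy–Schwarz inequality gives (2) with $L=\kappa_n(C_{\max}-C_{\min})$. ∎

## IV. PROOF OF MAIN RESULT

For $t\ge2$, define the delayed state error, the policy error, and the potential:
$$d_t=x_t-\tilde x_{t-1},\qquad D_t=\|Q_t-\tilde Q\|^2,\qquad V_t=\alpha\|d_t\|+\tfrac{\sqrt t}{2}D_t\ \ge0 .$$
By these definitions,
$$d_{t+1}=M(Q_t)d_t+z_t,\qquad x_t=\tilde x_t+d_t+(\tilde x_{t-1}-\tilde x_t).$$
The vectors $d_t$ and $\tilde x_{t-1}-\tilde x_t=M(\tilde Q)^{t-2}(\tilde x_1-\tilde x_2)$ have zero sum, and the latter has norm $O(\tau_2^t)$ by (1). The hypothesis on $\alpha$ says that $L+\alpha\tau_2\le\alpha$. Thus (1) and (2) give
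$$
\begin{aligned}
x_t^Tc(Q_t)+\alpha\|d_{t+1}\|
&\le\tilde x_t^Tc(Q_t)+\alpha\|z_t\|+(L+\alpha\tau_2)\|d_t\|+O(\tau_2^t)\\
&\le w^t(Q_t)+\alpha\|d_t\|+O(\tau_2^t).
\end{aligned}\tag{6}
$$

Projection onto $\mathcal Q$ does not increase the distance to $\tilde Q$, so $D_{t+1}\le\|Q_t-\tilde Q-g_t/\sqrt t\|^2$. Also $w^t(\tilde Q)=\tilde x_t^Tc(\tilde Q)$, because $\tilde Q$ has zero residual. Using the subgradient inequality and then expanding the square, we get
$$w^t(Q_t)-\tilde x_t^Tc(\tilde Q)\le\langle g_t,Q_t-\tilde Q\rangle\le\frac{\sqrt t}{2}(D_t-D_{t+1})+\frac{\|g_t\|^2}{2\sqrt t}. \tag{7}$$

Add (6) and (7). Since $g_t$ and $D_{t+1}$ are bounded and $\sqrt{t+1}-\sqrt t\le1/\sqrt t$, the result is
$$x_t^Tc(Q_t)-\tilde x_t^Tc(\tilde Q)\le V_t-V_{t+1}+O(1/\sqrt t).$$
Summing over $2\le t\le N$ and using $V_{N+1}\ge0$ proves (4), as the epoch $t=1$ contributes only a constant. Dividing by $N$ and taking the upper limit gives $v^{\hat\pi}\le v^{\tilde\pi}$. The last assertion follows because $\hat\pi$ is feasible, so that $v^{\hat\pi}\ge v^*$. ∎

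**Remark:** Without the delay, the error $x_t-\tilde x_t$ is driven by $M(Q_{t-1})\tilde x_{t-1}-\tilde x_t$, whereas $w^t(Q_t)$ penalizes $M(Q_t)\tilde x_{t-1}-\tilde x_t$. The passage from (24) to (25) in [5] treats these as the same, and justifying it requires a further estimate on $Q_t-Q_{t-1}$. The delay removes that step.

**Remark:** The proof is unchanged if one other vector norm is used throughout (1), (2), and $w^t$, with $g_t$ a subgradient of the new loss. For the 1-norm and nonnegative costs, $L=C_{\max}$ is valid. The printed form of the threshold is therefore correct for every $n$ if both the penalty and the ergodicity coefficient are taken in the 1-norm.

## V. EXAMPLES

This section shows that (5) cannot be lowered for any $n\ge2$ or any $\tau_2$. Here $\mathcal Q$ is the set of all decision matrices.

**Proposition 1.** *Let $n\ge2$, $\tau_2\in(0,1)$, and $0\le\alpha<\kappa_n/(1-\tau_2)$. There exist a two-action MDP with positive transition probabilities, $C_{\min}=0$, and $C_{\max}=1$ that satisfies Assumption 1, an optimal stationary policy $\tilde\pi$, and a common initial pd, such that $v^{\hat\pi}>v^{\tilde\pi}$ for every choice of $Q_1$.*

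**Proof.** We make action 2 slightly cheaper than action 1, but let it push the agent toward costly states.

*The model.* Write $\kappa=\kappa_n$ and $m=\lfloor n/2\rfloor$. Let $f$ be the indicator vector of the first $m$ states, and put $u=\mathbf 1/n$ and $s=f-mu$. Then $\mathbf 1^Ts=0$ and $\|s\|=\kappa$. Choose $\rho\in[0,\tau_2)$ and $\beta$ with $\alpha<\beta<\kappa/(1-\rho)$. For $\delta>0$, set $\varepsilon=\beta\kappa\delta$ and
$$G_1=u\mathbf 1^T+\rho\,ss^T/\kappa^2,\qquad G_2=G_1+\delta s\mathbf 1^T,$$
$$C(i,2)=(1-\varepsilon)f(i),\qquad C(i,1)=C(i,2)+\varepsilon .$$
The columns of $G_1$ and $G_2$ sum to one. The negative entries of $ss^T/\kappa^2$ equal $-1/n$, so all entries of $G_1$ are positive. Fix $\delta$ so small that all entries of $G_2$ are positive, $\varepsilon<1$, $\rho+\delta\kappa\sqrt n\le\tau_2$, and
$$\gamma:=\frac{(1-\varepsilon)\delta\kappa^2}{1-\rho}-\varepsilon>0 .$$
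The last condition can be met because $\gamma/(\delta\kappa)\to\kappa/(1-\rho)-\beta>0$ as $\delta\to0$.

If $q$ is the second column of $Q$, then $M(Q)=G_1+\delta sq^T$. Hence $\|M(Q)d\|\le(\rho+\delta\kappa\sqrt n)\|d\|$ when $\mathbf 1^Td=0$, and Assumption 1 holds.

*Action 1 is optimal.* Let both agents start from $u$, and let $\tilde\pi$ always take action 1. Then $\tilde x_t=u$ for all $t$, and $v^{\tilde\pi}=(1-\varepsilon)m/n+\varepsilon$. For any policy $\pi$, let $b_t=q_t^Tx_t$ be the probability of taking action 2 at time $t$. We have
$$s^Tx_{t+1}=\rho\,s^Tx_t+\delta\kappa^2b_t,\qquad x_t^Tc(Q_t)=v^{\tilde\pi}+(1-\varepsilon)s^Tx_t-\varepsilon b_t .$$
Summing the first identity gives $(1-\rho)\sum_{t\le N}s^Tx_t=\delta\kappa^2\sum_{t\le N}b_t+O(1)$. The second then yields
$$v^\pi=v^{\tilde\pi}+\gamma\,\limsup_{N\to\infty}\frac1N\sum_{t=1}^Nb_t. \tag{8}$$
Thus $\tilde\pi$ is optimal.

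*The learner settles on action 2.* By (3), with $y_1=0$, every state $i$ and time $t$ satisfy
$$g_t(i,1)-g_t(i,2)=\frac{\varepsilon-\alpha\delta\,s^Ty_t}{n}\ge\frac{\varepsilon-\alpha\delta\kappa}{n}>0 .$$
The projection acts row by row. It maps a row $(a,b)$ to the probability vector whose second entry is $(1+b-a)/2$ clipped to $[0,1]$. Therefore
$$q_{t+1}(i)\ge\min\Big\{1,\ q_t(i)+\frac{\varepsilon-\alpha\delta\kappa}{2n\sqrt t}\Big\}.$$
Since $\sum_t1/\sqrt t$ diverges, $q_t=\mathbf 1$ for all large $t$. By (8), $v^{\hat\pi}=v^{\tilde\pi}+\gamma$. ∎

For $n\ge5$ we have $\kappa_n>1$, so the proposition applies to $\alpha=C_{\max}/(1-\tau_2)$. Both Theorem 1 and Corollary 1 of [5] then fail as printed.

For a numerical instance, take $n=16$, $\rho=0$, $\delta=1/16$, and $\varepsilon=3/16$, so that $\kappa=2$. For $\mathbf 1^Td=0$ we have $M(Q)d=\delta s\,(q-\tfrac12\mathbf 1)^Td$ and $\|q-\tfrac12\mathbf 1\|\le2$, so Assumption 1 holds with $\tau_2=1/4$. At the printed threshold $\alpha=4/3$, we get $\varepsilon-\alpha\delta\kappa=1/48>0$ and $\gamma=1/64$. The observed agent has average cost $38/64$, while the learner has average cost $39/64$.

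## VI. CONCLUSION

Once the observed pd is delayed by one epoch, the guarantee of [5] follows from two elementary inequalities whose sum telescopes. The penalty weight is constrained only by $L+\alpha\tau_2\le\alpha$. In terms of the cost range, the number of states, and the ergodicity coefficient, the resulting threshold (5) is the best possible. A natural next question is how the guarantee changes when the observed pd is estimated from finitely many agents, since the hidden policy then no longer has zero residual.
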